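# The Per-Round Capacity of Multi-Server Online Private Information Retrieval with Private Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who returns to a database many times learns its demands one by one and can keep everything it has downloaded. Kazemi, Karimi, Heidarzadeh and Sprintson called this setting *online* private information retrieval and studied its per-round capacity for scalar-linear protocols with one server. We determine the per-round capacity when $K$ messages are replicated on $N$ servers, any $T<N$ of which may collude. The user initially knows $M\ge 0$ messages, and their indices and the entire demand sequence must remain jointly private. Only download is counted, and the message length is unrestricted. Over all protocols, including nonlinear and adaptive ones, the capacity of round $j\le K-M$ is
$$C_j=\frac{1-T/N}{\mathbb P\big(\mathrm{Bin}(K-M,\,1-T/N)\ge j\big)}.$$
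One linear protocol attains all of these capacities. The same protocol minimizes the expected total download whenever the number of rounds is random, is not known in advance, and has a nonincreasing probability mass function. We also determine the optimal costs when the cumulative download is minimized successively at any prescribed set of rounds.

## I. Introduction

Private information retrieval (PIR) [1] lets a user obtain a message from a database without disclosing which message it wants. The cost of one retrieval is known exactly. Suppose that $K$ messages are replicated on $N$ servers, that any $T$ servers may collude, and that the user holds $M$ messages whose indices must also stay private. With $p=T/N$, the minimum download is
$$1+p+\dots+p^{K-M-1}$$
times the message length [2]–[4].

A user often comes back for more, without knowing what it will need next or how often it will return. The formula above then describes only the first visit. The answers from that visit contain the desired message and also coded information about the other messages. To use this information later, the user must coordinate its new queries with the old ones, and the coordination must not reveal any demand.

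Kazemi *et al.* [5] formulated this problem for one server and named it *online PIR*. They defined the capacity of a round as the best rate available to protocols that are optimal in all earlier rounds. We solve the corresponding problem for replicated servers.

### A. Main Contributions

Our results hold for all $1\le T<N$ and $0\le M<K$, under joint privacy of all demands and the side information. The converses allow nonlinear answers, as well as queries that depend on earlier answers.

First, we find every per-round capacity (Theorem 1). If $B$ is binomial with parameters $K-M$ and $1-p$, the optimal download in round $j$ is $\mathbb P(B\ge j)/(1-p)$ messages. These costs sum to exactly $K-M$, so a user can be optimal from the first round onward without ever downloading a redundant symbol.

Second, we show that the resulting protocol is optimal in a stronger sense (Theorem 2). It minimizes the expected total download simultaneously for all nonincreasing distributions of an unknown session length. For example, if the user returns with probability $\lambda$ after each round, the minimum is the one-round formula with $p$ replaced by $p+\lambda(1-p)$.

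Third, we determine the optimum when the cumulative download is minimized successively at arbitrary checkpoints (Theorem 3).

The protocol views each message as an array with one axis per round, or per interval between checkpoints. It runs an independently randomized retrieval along each axis, which makes privacy easy to verify. The answers along different axes are linearly dependent. We count the dependencies exactly, and the servers remove them without learning anything about the demands.

### B. Related Work

The closest earlier work is [5]. It builds on the side-information model of Kadhe *et al.* [6] and considers scalar-linear single-server protocols that protect each demand individually. Our privacy condition is stronger. With one server it leaves nothing to optimize, since the first round already costs $K-M$ messages [6]. Our results are therefore a multi-server counterpart of those in [5] and do not contain them. Keeping side information usable for later retrievals also motivates the one-round model of [7].

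Round 1 of our problem was solved by Sun and Jafar [2], [3] for $M=0$, and by Chen, Wang and Jafar [4] in general. Multiround PIR [8] allows many exchanges for one demand. In multi-message PIR [9]–[11], all demands are known before the first query. Banawan and Ulukus [9] compare their scheme with repeated single-message retrieval, but do not optimize over online protocols. The idea of fetching demand-independent hints ahead of the demands appears in offline/online PIR [12], [13], where the goal is the order of growth of the costs.

Our sums use the index structure of the private computation scheme of Sun and Jafar [14]. Removing redundant answers by a fixed code follows [4] and [14]. Our converse extends the recursion of [2], [3] by a second parameter, the round. The products in the Appendix are the exterior minors of Green [15], and generic matrices over exterior algebras were studied by Eisenbud and Weyman [16]. We prove directly the algebraic fact that we need.

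## II. Problem Formulation and Main Results

Write $[k]=\{1,\dots,k\}$. Each of $N$ servers stores $X=(X_1,\dots,X_K)$, where the messages are independent uniform strings of $L$ bits. Fix $1\le T<N$ and $0\le M<K$, and put
$$n=K-M,\qquad p=\frac TN,\qquad \sigma=\frac{N-T}{T}.$$
A *coalition* is a set of $T$ servers.

The user initially knows $X_S=(X_k)_{k\in S}$ for a set $S$ of size $M$. The demands $W=(W_1,\dots,W_n)$ list $[K]\setminus S$ in some order, and the user learns $W_j$ at the start of round $j$. The user has private randomness $\Theta$, independent of $X$. All random variables are discrete.

In round $j$, the user sends a query $Q_j^a$ to each server $a\in[N]$ and receives an answer $A_j^a$. An omitted superscript refers to all servers. The queries are functions of $(S,W_{1:j},\Theta,X_S,A_{1:j-1})$. The answer $A_j^a$ is a bit string determined by $(Q^a_{1:j},X)$, and its length is determined by $Q^a_{1:j}$. A protocol must meet two conditions.

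- *Recoverability:* $X_{W_j}$ is a function of $(S,W_{1:j},\Theta,X_S,A_{1:j})$ for every $j$.
- *Privacy:* for every coalition $\mathcal T$, the distribution of $(Q^{\mathcal T}_{1:n},X)$ is the same for all $(S,W)$.

A protocol designed for fewer than $n$ rounds can be completed by downloading the whole database, so there is no loss in requiring $n$ rounds.

Let $D_j$ be the expected number of bits downloaded in rounds $1,\dots,j$, divided by $L$. By privacy, it does not depend on $(S,W)$. Let $\mathcal D$ be the closure of the set of vectors $(D_1,\dots,D_n)$ over all protocols and all $L$. As in [5], each round is optimized subject to optimality in the earlier rounds. Thus, if $D^*$ is the lexicographic minimum of $\mathcal D$ and $D_0^*=0$, the *per-round capacity* is
$$C_j=\frac1{D_j^*-D_{j-1}^*}.$$

Throughout, $B$ is a binomial random variable with $n$ trials and success probability $1-p$.

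**Theorem 1.** *For every $j\in[n]$,*
$$D_j^*=\frac{\mathbb E\min(j,B)}{1-p},\qquad C_j=\frac{1-p}{\mathbb P(B\ge j)}. \tag{1}$$
*One linear protocol attains $D_1^*,\dots,D_n^*$.*

For comparison, applying the optimal scheme of [4] in each round, with the retrieved messages added to the side information, costs $(1-p^{n-j+1})/(1-p)$ in round $j$. This is strictly more than $1/C_j$ for every $j\ge2$. For fixed $p$ and large $n$, the optimal cost stays near $1/(1-p)$ until about round $(1-p)n$. It then falls to nearly zero over a window of order $\sqrt n$ rounds.

Next, suppose that the session ends after $J\in[n]$ rounds. Here $J$ is independent of everything else, and nobody learns it until round $J$ is over. The expected total download is then $\mathbb E D_J$.

**Theorem 2.** *Every $D\in\mathcal D$ satisfies*
$$D_1+\dots+D_j\ \ge\ D_1^*+\dots+D_j^*\qquad\text{for all } j\in[n]. \tag{2}$$
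*If $\mathbb P(J=1)\ge\dots\ge\mathbb P(J=n-1)$, the protocol of Theorem 1 minimizes the expected total download, and*
$$\min_{D\in\mathcal D}\mathbb E D_J=\frac{\mathbb E\min(J,B)}{1-p},$$
*where $B$ is independent of $J$. In particular, if $\mathbb P(J\ge j)=\lambda^{j-1}$ for $j\in[n]$, with $0\le\lambda<1$, the minimum is*
$$\sum_{k=0}^{n-1}\big(p+\lambda(1-p)\big)^k. \tag{3}$$

A user may care about the cumulative download only at certain times. A *schedule* is a sequence of checkpoints $0=\tau_0<\tau_1<\dots<\tau_r=n$. The rounds $\tau_{i-1}+1,\dots,\tau_i$ form *epoch* $i$. Define
$$t_i=\tau_i-\tau_{i-1},\qquad \omega_i=\frac{\sigma}{t_i},\qquad \rho_i=\frac1{1+\omega_i}=\frac{t_iT}{N+(t_i-1)T}.$$
Let $\xi_1,\dots,\xi_r$ be independent geometric random variables with $\mathbb P(\xi_i\ge k)=\rho_i^k$ for $k\ge0$.

**Theorem 3.** *For every schedule, the lexicographic minimum of $(D_{\tau_1},\dots,D_{\tau_r})$ over $\mathcal D$ is given by*
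$$D_{\tau_i}=\mathbb E\min\big(n,\ \tau_i+\xi_1+\dots+\xi_i\big),\qquad i\in[r]. \tag{4}$$
*It is attained by a linear protocol.*

Theorem 1 is the case $\tau_i=i$. Indeed, then $\rho_i=p$, and $j+\xi_1+\dots+\xi_j$ is the time of the $j$th success in independent trials with success probability $1-p$. Stop at this time or at time $n$, whichever comes first. The number of successes at stopping is $\min(j,B)$, so Wald's identity turns (4) into (1).

We do not determine the whole region $\mathcal D$. Example 1 shows that some condition on $J$ is necessary in Theorem 2.

Both sides of the proof use the functions
$$\phi_i(s)=\mathbb E\min(s,\xi_1+\dots+\xi_i),\qquad s\ge 0.$$
The right side of (4) is $\tau_i+\phi_i(n-\tau_i)$. Write $\nabla h(s)=h(s)-h(s-1)$ for a difference in the variable $s$. Conditioning on whether $\xi_i=0$ gives
$$\phi_i(s)=\rho_i\big(1+\phi_i(s-1)\big)+(1-\rho_i)\phi_{i-1}(s),$$
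or equivalently
$$\omega_i\big(\phi_i(s)-\phi_{i-1}(s)\big)=1-\nabla\phi_i(s)\qquad(i,s\ge1). \tag{5}$$
This recursion and the boundary values $\phi_0(s)=\phi_i(0)=0$ determine $\phi$.

## III. Converse Proof

We measure how much information the first $j$ rounds carry about $s$ messages that have not yet been requested, when all other messages are known.

**Lemma 1.** *For every $D\in\mathcal D$ there are numbers $F(j,s)$, defined for $j,s\ge0$ with $j+s\le n$, such that $F(0,s)=F(j,0)=0$ and*
$$D_j\ge j+F(j,n-j)\qquad (j\in[n]). \tag{6}$$
*Moreover, for $j,s\ge1$ with $j+s\le n$,*
$$\sigma F(j,s)+\sum_{l=1}^j\nabla F(l,s)\ge j, \tag{7}$$
$$\nabla F(l,s)\le\nabla F(j,s)\qquad(1\le l\le j). \tag{8}$$

*Proof.* The numbers constructed below lie in $[0,n]$. By compactness, it suffices to treat the cost vector of an actual protocol.

Fix $(S,W)$ and write $\bar U=[K]\setminus U$. For $U\subseteq[K]\setminus S$, define
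$$F_j(U)=\tfrac1L H(A_{1:j}\mid\Theta,X_{\bar U}).$$
For every $U\subseteq[K]$, let $f_j(U)$ be the average, over all coalitions $\mathcal T$, of
$$\tfrac1L H\big(A_j^{\mathcal T}\mid Q^{\mathcal T}_{1:j},A^{\mathcal T}_{1:j-1},X_{\bar U}\big).$$
By privacy, $f_j(U)$ does not depend on $(S,W)$. Since the protocol is online, $F_j(U)$ depends on $W$ only through $W_{1:j}$.

We record three facts for $U\subseteq[K]\setminus S$.

First, the queries $Q_{1:j}$ are functions of $Y=(A_{1:j-1},\Theta,X_{\bar U})$. Han's inequality [17] states that $H(A_j\mid Y)$ is at most $N/T$ times the average of $H(A_j^{\mathcal T}\mid Y)$ over all $T$-sets. Reducing the conditioning gives
$$F_j(U)-F_{j-1}(U)\le(1+\sigma)f_j(U). \tag{9}$$

Second, answers are determined by the queries and the messages. So for every coalition,
$$
\begin{aligned}
\sum_{l=1}^j H\big(A_l^{\mathcal T}\mid Q^{\mathcal T}_{1:l},A^{\mathcal T}_{1:l-1},X_{\bar U}\big)
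&=\sum_{l=1}^j I\big(X_U;A_l^{\mathcal T}\mid Q^{\mathcal T}_{1:l},A^{\mathcal T}_{1:l-1},X_{\bar U}\big)\\
&\le I\big(X_U;Q^{\mathcal T}_{1:j},A^{\mathcal T}_{1:j}\mid X_{\bar U}\big)\\
&\le I\big(X_U;\Theta,A_{1:j}\mid X_{\bar U}\big)=LF_j(U),
\end{aligned}
$$
by the chain rule and data processing. Hence
$$\sum_{l=1}^j f_l(U)\le F_j(U). \tag{10}$$

Third, for $u\in U$,
$$F_j(U)-F_j(U\setminus\{u\})=\tfrac1L I(X_u;A_{1:j}\mid\Theta,X_{\bar U}). \tag{11}$$
This quantity is nondecreasing in $j$. By recoverability, it equals $1$ when $u\in\{W_1,\dots,W_j\}$.

Now choose $(S,W)$ uniformly. Let $F(j,s)$ be the average of $F_j(U)$ when $U$ is a uniform $s$-subset of $\{W_{j+1},\dots,W_n\}$. Let $f(j,s)$ be the average of $f_j(U)$ over all $s$-subsets of $[K]$. The boundary values of $F$ are clear.

The entropy $H(A_l^a\mid Q^a_{1:l})$ is at most the expected length of $A_l^a$. The chain rule therefore gives $D_j\ge F_j([K]\setminus S)$. Removing $W_1,\dots,W_j$ one at a time by (11) and averaging proves (6).

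For (8), take $U$ as in the definition of $F(j,s)$, and take $u$ uniform in $U$. Given $(S,W_{1:l})$, the set $U$ is a uniform $s$-subset of the indices outside $S$ that are not requested by round $l$. The average of (11) in round $l$ is therefore $\nabla F(l,s)$, and (8) follows from monotonicity.

For (7), fix $l\le j$. Apply (9) in round $l$ to $U=\{W_l\}\cup U'$, where $U'$ is a uniform $(s-1)$-subset of $\{W_{l+1},\dots,W_n\}$. By (11), the average of $F_l(U)$ is $1+F(l,s-1)$. Given $(S,W_{1:l-1})$, the set $U$ is a uniform $s$-subset of the remaining indices, so the average of $F_{l-1}(U)$ is $F(l-1,s)$. This step uses the fact that the earlier rounds do not depend on $W_l$. Unconditionally, $U$ is a uniform $s$-subset of $[K]$. Thus
$$
\begin{aligned}
(1+\sigma)f(l,s)&\ge1+F(l,s-1)-F(l-1,s)\\
&=1-\nabla F(l,s)+F(l,s)-F(l-1,s).
\end{aligned}
$$
Sum over $l\le j$ and use the average of (10), which is $\sum_{l\le j}f(l,s)\le F(j,s)$. The result is (7). ∎

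*Converse for Theorems 1 and 3.* Fix a schedule. Multiplying (5) by $t_i$ and summing over the first $i$ epochs gives
$$\sigma\phi_i(s)+\sum_{h=1}^i t_h\nabla\phi_h(s)=\tau_i.$$
Put $e_i(s)=F(\tau_i,s)-\phi_i(s)$ for $0\le s\le n-\tau_i$. Apply (7) with $j=\tau_i$, and use (8) to move each term of the sum to the end of its epoch. Subtracting the last display yields
$$\sigma e_i(s)+\sum_{h=1}^i t_h\nabla e_h(s)\ge0\qquad(1\le s\le n-\tau_i). \tag{12}$$

Suppose that $e_h\equiv0$ for all $h<i$. Then (12) says $e_i(s)\ge\rho_ie_i(s-1)$. Since $e_i(0)=0$, we get $e_i\ge0$, and (6) gives
$$D_{\tau_i}\ge\tau_i+\phi_i(n-\tau_i).$$
If equality holds, then $e_i(n-\tau_i)=0$, and the same recursive inequality forces $e_i\equiv0$. By induction, a vector of $\mathcal D$ that meets (4) at the first $i-1$ checkpoints is at least (4) at checkpoint $i$. ∎

*Converse for Theorem 2.* Take $\tau_i=i$, and let $E_j(s)=\sum_{l\le j}e_l(s)$ for $j+s\le n$. Then (12) can be written in either of the forms
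$$(1+\sigma)E_j(s)\ge\sigma E_{j-1}(s)+E_j(s-1), \tag{13}$$
$$E_j(s-1)\le E_{j-1}(s)+(1+\sigma)e_j(s). \tag{14}$$
Since $E_0(s)=E_j(0)=0$, induction on $j+s$ in (13) shows that $E_j(s)\ge0$.

Let $j\le n-1$. Apply (14) in each round $l\le j$ with $s=n-l$. These inequalities telescope, and with (6) they give
$$0\le E_j(n-j-1)\le(1+\sigma)\sum_{l=1}^je_l(n-l)\le(1+\sigma)\sum_{l=1}^j(D_l-D_l^*).$$
Also $D_n\ge n=D_n^*$ by (6). This proves (2).

Put $w_j=\mathbb P(J=j)$ for $j<n$, and put $w_n=0$. Summation by parts gives
$$\mathbb E(D_J-D_J^*)=\sum_{j=1}^{n-1}(w_j-w_{j+1})\sum_{l=1}^j(D_l-D_l^*)+\mathbb P(J=n)(D_n-D_n^*)\ge0.$$
By (1), $\mathbb E D_J^*=\mathbb E\min(J,B)/(1-p)$. In the geometric case,
$$\mathbb E\min(J,B)=\frac{1-\mathbb E\lambda^B}{1-\lambda}=\frac{1-(p+\lambda(1-p))^n}{1-\lambda},$$
which gives (3). ∎

## IV. Achievability Scheme

We construct a protocol, the *Tensor Sum (TS) protocol*, that attains (4) for any given schedule. This completes the proofs of all three theorems. Let $\mathbb F$ be a sufficiently large finite field of characteristic $2$. We make no attempt to keep the field, the message length or the upload small.

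**The sums used in one epoch.** Consider an epoch of length $t$, and let $\omega=\sigma/t$. Put
$$m_d=N(N-T)^d(tT)^{K+1-d}\qquad(0\le d\le K+1),$$
so that $m_{d+1}=\omega m_d$. For $c\in\{1,\omega,1/N,\omega/N\}$, define
$$V_c=\bigoplus_{R\subseteq[K]}\mathbb F^{\,c\,m_{|R|}},$$
and write $v[R]$ for the component of $v$ indexed by $R$. For $x=(x_1,\dots,x_K)\in V_c^K$, let $\Psi x$ be the list of sums
$$(\Psi x)[R]=\sum_{k\in R}x_k[R\setminus\{k\}],\qquad\emptyset\ne R\subseteq[K].$$
A linear map $G$ acts on tuples by $Gx=(Gx_1,\dots,Gx_K)$.

For $c\in\{1,\omega\}$, cut every component into $N$ equal parts. This identifies $V_c$ with $N$ copies of $V_{c/N}$, on which $\Psi$ acts separately. If $G$ takes values in $V_c$, let $G^a$ denote its $a$th part.

**Lemma 2.** *Let $G_0$ be the identity on $V_1$. For any distinct $w_1,\dots,w_t\in[K]$, there are linear maps $G_1,\dots,G_t:V_1\to V_\omega$, with $G_l$ depending only on $w_1,\dots,w_l$, such that:*

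*(a) for every coalition $\mathcal T$, the rows of the matrices $G_l^a$, for $0\le l\le t$ and $a\in\mathcal T$, form an invertible matrix;*

*(b) for every $l\in[t]$, the vector $x_{w_l}$ is a linear function of $\Psi x$, $\Psi(G_lx)$ and $x_{w_1},\dots,x_{w_{l-1}}$.*

*Proof.* For $P\subseteq[K]$ and $R\subseteq[K]\setminus P$, define the *block*
$$v\langle R\rangle=\big(v[R\cup P']\big)_{P'\subseteq P}.$$
Call a map $G$ *$P$-uniform* if there are matrices $\gamma_d$ such that $(Gv)\langle R\rangle=\gamma_{|R|}\,v\langle R\rangle$ for all $R\subseteq[K]\setminus P$. The identity is $\emptyset$-uniform. Uniformity is preserved when an element is added to $P$, because the new matrices can be taken to be $\gamma_d\oplus\gamma_{d+1}$.

We choose $G_1,\dots,G_t$ in order. At stage $l$, let $P=\{w_1,\dots,w_l\}$ and $w=w_l$. We look for a $P$-uniform map $G=G_l$ and treat the entries of its matrices $\gamma_d$ as variables. We maintain the property that the rows assigned to each coalition so far are linearly independent.

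All of $G_0,\dots,G_l$ are $P$-uniform, so independence can be checked block by block. In a block of dimension $b$, a coalition receives $pb$ rows of $G_0$ and $p\omega b$ rows of each later map. The total is
$$p(1+l\omega)b\le p(1+\sigma)b=b,$$
with equality when $l=t$. The earlier rows are independent, and the entries of the new rows are distinct variables. Hence, for each coalition and each $d$, some maximal minor is a nonzero polynomial. If these minors do not vanish, independence is maintained, and at $l=t$ we obtain (a).

For (b), put $y=\Psi x$ and $z=\Psi(Gx)$. Consider the list
$$y\langle\emptyset\rangle,\qquad z\langle\emptyset\rangle,\qquad z\langle R\rangle-\gamma_{|R|-1}\,y\langle R\rangle\quad(\emptyset\ne R\subseteq[K]\setminus P), \tag{15}$$
omitting the undefined components $y[\emptyset]$ and $z[\emptyset]$. A vector $x_k$ with $k\notin P$ contributes to the block $R$ only when $k\in R$. It then contributes $x_k\langle R\setminus\{k\}\rangle$ to $y\langle R\rangle$, and $\gamma_{|R|-1}$ times this to $z\langle R\rangle$. It therefore cancels from (15).

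After the contributions of $x_{w_1},\dots,x_{w_{l-1}}$ are subtracted, the list equals $\Lambda_Gx_w$ for a matrix $\Lambda_G$ whose entries are affine in the variables. It suffices to make $\Lambda_G$ injective.

Consider the particular map
$$(Gv)[R]=v[R\cup\{w\}],\qquad (Gv)[R\cup\{w\}]=0\qquad(R\subseteq[K]\setminus\{w\}).$$
The dimensions agree because $m_{d+1}=\omega m_d$. This map is $\{w\}$-uniform, and hence $P$-uniform. If only $x_w$ is nonzero, then for $w\notin R$,
$$y[R]=z[R]=0,\qquad y[R\cup\{w\}]=x_w[R],\qquad z[R\cup\{w\}]=x_w[R\cup\{w\}].$$
In each block other than the empty one, the list (15) thus has $x_w[R]$ in position $R$ and $x_w[R\cup\{w\}]$ in position $R\cup\{w\}$. The remaining components of $x_w$ appear in $y\langle\emptyset\rangle$ and $z\langle\emptyset\rangle$. So $\Lambda_G$ is injective for this map, and some maximal minor of $\Lambda_G$ is a nonzero polynomial.

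The product of all the selected minors is a nonzero polynomial whose degree is bounded independently of $\mathbb F$. Over a large enough field it is nonzero at some point. Fix such a point as a function of $w_1,\dots,w_l$, and let it define $G_l$. ∎

**The TS protocol.** Let $m_d^{(i)}$ and $V_c^{(i)}$ be the objects above for epoch $i$. Put
$$V=V_1^{(1)}\otimes\dots\otimes V_1^{(r)},\qquad\ell=\dim V.$$
Each message is a vector of $\ell$ symbols in $V\otimes\mathbb F'$, where $\mathbb F'$ is a finite extension of $\mathbb F$ chosen below. Every map belonging to epoch $i$ acts on the $i$th tensor factor only. In particular, $\Psi_i$ denotes $\Psi$ acting on that factor.

Epoch $i$ has stages $l=0,1,\dots,t_i$. Stage $l\ge1$ takes place in round $\tau_{i-1}+l$, and stage $0$ is carried out together with stage $1$. Define
$$\delta_i(s)=\phi_i(s)-\phi_{i-1}(s),\qquad s_{i,l}=n-\tau_{i-1}-\max(l-1,0),$$
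$$c_{i,0}=1/N,\qquad c_{i,l}=\omega_i/N\quad(l\ge1).$$
Thus $s_{i,l}$ is the number of messages outside $S$ that were not requested before the current round.

*Step 1.* At the start of epoch $i$, the user privately draws a uniform invertible matrix $g_i$ on $V_1^{(i)}$, independently of everything else.

*Step 2.* At stage $l$, the user takes the map $G_l$ that Lemma 2 assigns to the demands of this epoch so far. It sends the matrix $G_l^ag_i$ to server $a$.

*Step 3.* Server $a$ computes the *raw answer* $\Psi_i(G_l^ag_iX)$. It multiplies this vector by a fixed public matrix $\Gamma_{i,l}$ with $c_{i,l}\,\ell\,\delta_i(s_{i,l})$ rows, and returns the product.

*Step 4.* The user reconstructs the raw answers. Those of stage $0$ together form $Y_i=\Psi_i(g_iX)$, which the user stores. At stage $l\ge1$, the user applies Lemma 2(b) to $g_iX$ and obtains the demanded message.

The reconstruction in Step 4 rests on the following count. It also shows that the number of rows in Step 3 is an integer.

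**Lemma 3.** *Let $U\subseteq[K]$ have size $s\ge1$, and let*
$$\mathcal K=\{x\in V^K:\ x_k=0\text{ for }k\notin U,\quad \Psi_h(g_hx)=0\text{ for }h<i\}.$$
*For every surjective linear map $G:V_1^{(i)}\to V_c^{(i)}$,*
$$\dim\Psi_i(G\mathcal K)=c\,\ell\,\delta_i(s).$$

To prove it, we express the sums as multiplications in the commutative ring
$$\mathcal R=\mathbb F[\theta_{hk}:h\in[r],\,k\in[K]]\big/(\theta_{hk}^2:h\in[r],\,k\in[K]).$$
Its monomials are $\prod_h\prod_{k\in R_h}\theta_{hk}$, and we assign such a monomial the degree $\mathbf d=(|R_1|,\dots,|R_r|)$. For $x\in\mathcal R^U$, put $\theta_h(x)=\sum_{k\in U}\theta_{hk}x_k$, and define
$$Z_i(U)=\{x\in\mathcal R^U:\theta_1(x)=\dots=\theta_i(x)=0\}.$$

**Lemma 4.** *Suppose that $|\mathbb F|\ge r+2$. For $i\in[r]$ and $u\in U$,*
$$\{\theta_i(x):x\in Z_{i-1}(U)\}=\{x_u:x\in Z_i(U)\}.$$

The proof is in the Appendix. The left side describes what the $i$th family of sums adds to the earlier ones. The right side describes what remains unknown about one message afterwards.

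*Proof of Lemma 3.* Maps on different tensor factors commute, and the $g_h$ are invertible. After substituting $g_1\cdots g_{i-1}x$ for $x$, we may therefore assume that every $g_h$ with $h<i$ is the identity.

Let $m(\mathbf d)=\prod_hm^{(h)}_{d_h}$. The space $V$ is the direct sum, over $\mathbf d$, of $m(\mathbf d)$ copies of the homogeneous component $\mathcal R_{\mathbf d}$. The map $\Psi_h$ acts as $\theta_h$ on each copy of $\mathcal R_{\mathbf d}^U$, and different copies go to disjoint output coordinates. For a graded subspace $Z$ of $\mathcal R$ or $\mathcal R^U$, define its weight by
$$\operatorname{wt}Z=\frac1\ell\sum_{\mathbf d}m(\mathbf d)\dim Z_{\mathbf d}.$$
In particular, $\operatorname{wt}\mathcal R=1$.

The equations defining $\mathcal K$ do not act on factor $i$. Hence $\mathcal K=\mathcal K'\otimes V_1^{(i)}$ for some space $\mathcal K'$, and surjectivity gives $G\mathcal K=\mathcal K'\otimes V_c^{(i)}$. This is the direct sum, over $\mathbf d$, of $c\,m(\mathbf d)$ copies of $Z_{i-1}(U)_{\mathbf d}$. On each copy, the kernel of $\Psi_i$ is $Z_i(U)_{\mathbf d}$. Therefore
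$$\dim\Psi_i(G\mathcal K)=c\,\ell\big(\operatorname{wt}Z_{i-1}(U)-\operatorname{wt}Z_i(U)\big). \tag{16}$$

Put $\psi_i(s)=s-\operatorname{wt}Z_i(U)$. By symmetry, this depends on $U$ only through its size $s$. Also $\psi_0(s)=\psi_i(0)=0$. Let $\mathcal I$ be the graded space that appears on both sides of Lemma 4. We compute its weight in two ways.

The map $\theta_i:Z_{i-1}(U)\to\mathcal I$ is onto and has kernel $Z_i(U)$. It raises $d_i$ by one, which multiplies $m(\mathbf d)$ by $\omega_i$. Hence
$$\operatorname{wt}\mathcal I=\omega_i\big(\psi_i(s)-\psi_{i-1}(s)\big).$$
The map $x\mapsto x_u$ from $Z_i(U)$ to $\mathcal I$ is onto, preserves degrees, and has kernel $Z_i(U\setminus\{u\})$. Hence
$$\operatorname{wt}\mathcal I=1-\nabla\psi_i(s).$$
So $\psi$ satisfies (5) with the same boundary values as $\phi$. It follows that $\psi=\phi$, and (16) proves the lemma. ∎

**Lemma 5.** *For a suitable field $\mathbb F'$ and suitable matrices $\Gamma_{i,l}$, the TS protocol is private and recoverable, and its costs are given by (4).*

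*Proof.* *Privacy.* Fix $(S,W)$ and a coalition. Stack the coalition's queries from epoch $i$ in a fixed order. By Lemma 2(a), the result is a fixed invertible matrix times $g_i$, so it is a uniform invertible matrix. These matrices are independent across epochs and independent of $X$. Their joint distribution with $X$ is thus the same for all $(S,W)$.

*Choice of the public matrices.* Let $k=c_{i,l}\,\ell\,\delta_i(s_{i,l})$. Over $\mathbb F$, the space of raw answers has finitely many $k$-dimensional subspaces $\mathcal H$. For each of them, injectivity of $\Gamma_{i,l}$ on $\mathcal H\otimes\mathbb F'$ amounts to the nonvanishing of a $k\times k$ determinant. This determinant is a nonzero polynomial in the entries of $\Gamma_{i,l}$. With $\mathbb F$ fixed and $\mathbb F'$ large enough, one matrix over $\mathbb F'$ works for every $\mathcal H$. This choice does not depend on the demands or on the user's randomness.

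*Recoverability.* We use induction on the rounds. Before the round containing stage $l$ of epoch $i$, the user knows $Y_1,\dots,Y_{i-1}$ and all messages outside a set $U$ of size $s_{i,l}$. It therefore knows $X$ up to an element of $\mathcal K\otimes\mathbb F'$, with $\mathcal K$ as in Lemma 3.

By Lemma 2(a), the map $G_l^ag_i$ is surjective. By Lemma 3, the user thus knows the raw answer of server $a$ up to an element of $\mathcal H\otimes\mathbb F'$, where $\mathcal H$ is a known subspace of dimension $k$. Since $\Gamma_{i,l}$ is injective on that space, the returned symbols determine the raw answer.

Joining the $N$ parts, the user obtains $\Psi_i(g_iX)$ at stage $0$ and $\Psi_i(G_lg_iX)$ at stage $l\ge1$. It already knows the earlier demands of the epoch. Lemma 2(b), applied on factor $i$, gives $g_iX_{W_{\tau_{i-1}+l}}$, and the user inverts $g_i$.

*Download.* Put $s=n-\tau_{i-1}$. Summed over the $N$ servers and divided by $\ell$, the download in epoch $i$ is
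$$
\begin{aligned}
\delta_i(s)+\sum_{l=1}^{t_i}\omega_i\,\delta_i(s-l+1)
&=\delta_i(s)+\sum_{l=1}^{t_i}\big(1-\nabla\phi_i(s-l+1)\big)\\
&=t_i+\phi_i(n-\tau_i)-\phi_{i-1}(n-\tau_{i-1}),
\end{aligned}
$$
where the first equality is (5). Summing over the first $i$ epochs gives $D_{\tau_i}=\tau_i+\phi_i(n-\tau_i)$, which is (4). ∎

**Example 1.** Let $N=2$, $T=1$, $K=3$ and $M=0$, and make every round a checkpoint. Then $\omega_i=1$, so the weight of a subspace of $\mathcal R$ is its fraction of the total dimension. Each round costs twice the weight of the ideal $\mathcal I$ of Lemma 4, whose generators are given in the Appendix. Suppose the demands are $1,2,3$.

*First round.* Here $U=\{1,2,3\}$ and $\mathcal I=(\theta_{11},\theta_{12},\theta_{13})$. Its weight is $7/8$, so the cost is $7/4$, as in [2].

*Second round.* Here $U=\{2,3\}$ and
$$\mathcal I=(\theta_{12}\theta_{22},\ \ \theta_{13}\theta_{23},\ \ \theta_{12}\theta_{23}+\theta_{13}\theta_{22}).$$
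In the $16$-dimensional algebra on these four variables, the ideal has dimensions $3$, $4$ and $1$ in total degrees $2$, $3$ and $4$. Its weight is $1/2$, so the cost is $1$.

*Third round.* Here $U=\{3\}$ and $\mathcal I=(\theta_{13}\theta_{23}\theta_{33})$. Its weight is $1/8$, so the cost is $1/4$.

The total download is $3$. Repeated use of the scheme of [4] costs $7/4+3/2+1=17/4$.

With checkpoints only at rounds $2$ and $3$, Theorem 3 gives $D_2=8/3$, which is less than $D_2^*=11/4$. So the hypothesis on $J$ in Theorem 2 cannot simply be dropped. If both demands were known in advance, the optimal cost would be $5/2$ [9].

## Appendix: Proof of Lemma 4

For $b\in\mathbb F^U$, the element $\theta_h(b)=\sum_{k\in U}b_k\theta_{hk}$ has square zero, because $\mathcal R$ has characteristic $2$. Put
$$\pi_i(b)=\theta_1(b)\cdots\theta_i(b),\qquad\pi_0(b)=1.$$
Let $Z_i'(U)$ be the $\mathcal R$-submodule of $\mathcal R^U$ generated by the vectors $\pi_i(b)\,b$. For $h\le i$ we have $\theta_h(\pi_i(b)\,b)=\pi_i(b)\theta_h(b)=0$. Hence $Z_i'(U)\subseteq Z_i(U)$.

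We prove that $Z_i'(U)=Z_i(U)$ by induction on $i+|U|$, and obtain the lemma along the way. The equality is clear when $i=0$ or $U=\emptyset$. Otherwise, fix $u\in U$, write $\operatorname{pr}(x)=x_u$, and let $\mathcal I$ be the ideal generated by all $\pi_i(b)$ with $b\in\mathbb F^U$.

By the induction hypothesis, $Z_{i-1}(U)$ is generated by the vectors $\pi_{i-1}(b)\,b$. The map $\theta_i$ sends such a vector to $\pi_i(b)$. Therefore
$$\theta_i\big(Z_{i-1}(U)\big)=\mathcal I. \tag{17}$$

The formal derivative $\partial=\partial/\partial\theta_{iu}$ is a well-defined derivation of $\mathcal R$, since the derivative of each $\theta_{hk}^2$ vanishes in characteristic $2$. Let $x\in Z_i(U)$, and apply $\partial$ to its defining equations. For $h<i$ we get $\theta_h(\partial x)=0$, so $\partial x\in Z_{i-1}(U)$. For $h=i$ we get $x_u+\theta_i(\partial x)=0$. By (17), $x_u\in\mathcal I$. Thus $\operatorname{pr}Z_i(U)\subseteq\mathcal I$.

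Conversely, $\operatorname{pr}Z_i'(U)$ is an ideal that contains $\pi_i(b)$ whenever $b_u\ne0$. With the other coordinates of $b$ fixed, $\pi_i(b)$ is a polynomial in $b_u$ of degree at most $i$. The field has at least $i+1$ nonzero elements. By interpolation, the value at $b_u=0$ is an $\mathbb F$-linear combination of values at nonzero points. So this ideal contains every $\pi_i(b)$, and
$$\mathcal I\subseteq\operatorname{pr}Z_i'(U)\subseteq\operatorname{pr}Z_i(U)\subseteq\mathcal I. \tag{18}$$
Together, (17) and (18) give the identity stated in the lemma.

To finish the induction, let $x\in Z_i(U)$. By (18), some $x'\in Z_i'(U)$ has $x'_u=x_u$. Then $x-x'$ lies in $Z_i(U\setminus\{u\})$, which equals $Z_i'(U\setminus\{u\})$ by the induction hypothesis and is contained in $Z_i'(U)$. Hence $x\in Z_i'(U)$. ∎

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995.

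[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[3] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[4] Z. Chen, Z. Wang, and S. A. Jafar, "The capacity of $T$-private information retrieval with private side information," arXiv:1709.03022.

[5] F. Kazemi, E. Karimi, A. Heidarzadeh, and A. Sprintson, "Single-server single-message online private information retrieval with side information," in *Proc. IEEE ISIT*, 2019; arXiv:1901.07748.

[6] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," arXiv:1709.00112.

[7] A. Heidarzadeh and A. Sprintson, "The role of reusable and single-use side information in private information retrieval," in *Proc. IEEE ISIT*, 2022; arXiv:2201.11605.

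[8] H. Sun and S. A. Jafar, "Multiround private information retrieval: Capacity and storage overhead," arXiv:1611.02257.

[9] K. Banawan and S. Ulukus, "Multi-message private information retrieval: Capacity results and near-optimal schemes," arXiv:1702.01739.

[10] S. P. Shariatpanahi, M. J. Siavoshani, and M. A. Maddah-Ali, "Multi-message private information retrieval with private side information," arXiv:1805.11892.

[11] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412.

[12] H. Corrigan-Gibbs and D. Kogan, "Private information retrieval with sublinear online time," in *Proc. EUROCRYPT*, 2020.

[13] Y. Ishai, E. Shi, and D. Wichs, "PIR with client-side preprocessing: Information-theoretic constructions and lower bounds," IACR ePrint 2024/976.

[14] H. Sun and S. A. Jafar, "The capacity of private computation," arXiv:1710.11098.

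[15] M. Green, "The Eisenbud–Koh–Stillman conjecture on linear syzygies," *Invent. Math.*, vol. 136, 1999.

[16] D. Eisenbud and J. Weyman, "Fitting's lemma for $\mathbb Z/2$-graded modules," *Trans. Amer. Math. Soc.*, vol. 355, 2003.

[17] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.
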